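# PARAMETRIZATION OF THE RIGHT-HAND SIDES IN MIXED INTEGER LINEAR PROGRAMS WITH IRRATIONAL DATA AND UNBOUNDED INTEGER VARIABLES

Claude

*Autonomous unpublished manuscript*

The parametric solution of a mixed integer linear program (MILP) is usually presented as a finite table. The parameter set is divided into cells, and each cell on which the problem is feasible receives an integer vector that is optimal there up to a tolerance $\varepsilon$.

For one parameter in the right-hand sides, Hrouda [5, Theorem 8.1] obtained such a table by a finite algorithm of Benders type. He used three assumptions:

- the integer variables are bounded or the coefficients are rational (his Assumption 5.2);
- at each parameter value, some $\varepsilon$-suboptimal vector stays feasible a little to the right (Assumption 7.1);
- only finitely many $\varepsilon$-suboptimal vectors fail to do so (Assumption 8.1).

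Later work dispenses with the last two assumptions, with the tolerance, and with the restriction to one parameter. See [1], [2] for the structure of the optimal value, [4], [7] for its finite construction, and [3], [6] for polynomial algorithms in fixed dimension. The finite constructions known to us all keep the first assumption in one of its two forms.

There is a reason for this. Without it an optimum need not be attained, and a table may fail to exist even under Assumptions 7.1 and 8.1 (Section 7). A single integer program with algebraic coefficients is still decidable [15]. Quantified linear statements about integers with such coefficients are, however, undecidable in general [13].

In this paper none of the three assumptions is made. We suppose that the $p$ parameters range over a polytope and that the dual of the continuous part is feasible. The results are as follows.

a) Let $p$ be fixed, and let the data and $\varepsilon\ge0$ lie in an explicitly given real algebraic number field. If any finite table exists, then there is one whose vectors have polynomially many digits. This yields an algorithm that always stops, and either constructs a table or correctly reports that there is none (Theorems 4.1 and 4.2, our main results).

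b) In the same setting, deciding whether a table exists is $\Pi_2^{\mathrm P}$-complete. It takes polynomial time if the number of integer variables and the degree of the field are also fixed and the Benders inequalities are listed in the input (Theorems 5.1 and 5.2).

c) For one parameter and arbitrary real data, the length of the shortest table behaves in one of four ways as $\varepsilon\downarrow0$. It is bounded, of exact order $\log(1/\varepsilon)$, of exact order $1/\varepsilon$, or eventually infinite (Theorem 6.2). All four cases occur.

The proofs start from a geometric fact. If the mixed integer points of a real polyhedron have a bounded projection onto the continuous coordinates, then the closure of this projection is a finite union of polytopes. A related statement for compact sets, under a rationality hypothesis, is in [16]. To prove ours we split the lattice according to the recession cone and use Kronecker approximation. This device is due to earlier authors: Khachiyan and Porkolab [15] use it for a single problem, and related arguments appear in [12]. The main additional step is to pass from one integer solution to a finite family of them that covers a continuum of parameters.

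Remark. The algorithm takes exponential time. This is unavoidable when the table is written out, but we make no claim of practical efficiency.

## 1. PROBLEM $P(\theta)$

Let $\Theta\subset\mathbb R^p$ be a nonempty polytope. For $\theta\in\Theta$ the problem $P(\theta)$ is

$$\bar\varphi(\theta)=\sup\{cx+dy\mid Ax+By=b+H\theta,\ x\ge0,\ y\in\mathbb Z^n\}.$$

The data are real. Inequalities, including $y\ge0$, are expressed by slack variables. Membership of $y$ in a given finite set can be expressed by additional zero-one variables. We write $\varphi(y,\theta)$ for the optimal value with $y$ fixed, and assign the value $-\infty$ to infeasible problems. All distances refer to the maximum norm.

The following assumption is in force throughout. If it fails, every feasible $P(\theta)$ is unbounded.

**Assumption 1.1.** *The set $U=\{u\mid uA\ge c\}$ is nonempty.*

Write $U=\operatorname{conv}U_1+\operatorname{cone}U_2$ with finite sets $U_1,U_2$. By duality, the set

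$$K=\{(y,\theta,v)\in\mathbb R^n\times\Theta\times\mathbb R\mid v\le\varphi(y,\theta)\}$$

is the polyhedron given by $\theta\in\Theta$ and the Benders inequalities [8]

$$v\le dy+u(b+H\theta-By)\quad(u\in U_1),\qquad 0\le u(b+H\theta-By)\quad(u\in U_2).\tag{1.1}$$

In particular, $\varphi(y,\cdot)$ is finite on a polytope, possibly empty, and is continuous and concave there.

**Definition 1.1.** Let $\varepsilon\ge0$.

a) A vector $y\in\mathbb Z^n$ is *$\varepsilon$-optimal* at $\theta$ if $\varphi(y,\theta)$ is finite and at least $\bar\varphi(\theta)-\varepsilon$.

b) A finite set $\Lambda\subset\mathbb Z^n$ is an *$\varepsilon$-complete list* if it contains an $\varepsilon$-optimal vector for each $\theta\in\Theta$ at which $P(\theta)$ is feasible. The least size of such a list is $N(\varepsilon)$, and $N(\varepsilon)=\infty$ if there is none.

c) An *$\varepsilon$-table* is a partition of $\Theta$ into finitely many relatively open polytopes, called cells. On each cell either the problem is infeasible throughout, or a vector $y$ is given that is $\varepsilon$-optimal throughout, with $\varphi(y,\cdot)$ affine.

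The definition in [5] requires $\varphi(y',\theta)<\varphi(y,\theta)+\varepsilon$ for all $y'$. This implies $\varepsilon$-optimality, and it follows from $\varepsilon'$-optimality for any $\varepsilon'<\varepsilon$. Our version also admits $\varepsilon=0$.

**Lemma 1.1.** *An $\varepsilon$-table exists if and only if $N(\varepsilon)<\infty$. For $p=1$ the least number of cells lies between $N(\varepsilon)$ and $C(N(\varepsilon)+1)$, where $C$ does not depend on $\varepsilon$.*

Proof. The vectors of a table form a complete list. Conversely, let $\Lambda$ be complete. Consider the affine functions of $\theta$ on the right-hand sides of (1.1) for $y\in\Lambda$, and their pairwise differences. Partition the relative interior of each face of $\Theta$ according to the signs of these functions. Attach to each feasible cell a best vector of $\Lambda$. This gives a table.

Let $p=1$ and $g=|U_1|$. Each $\varphi(y,\cdot)$ has at most $g$ linear pieces, with slopes among the numbers $uH$, $u\in U_1$. For $y\in\Lambda$ these pieces have at most $(g+1)|\Lambda|$ endpoints. Between consecutive endpoints, $\max_{y\in\Lambda}\varphi(y,\cdot)$ is a maximum of affine functions with at most $g$ slopes, so it has at most $g$ pieces. Q.E.D.

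For comparison we recall the rational case. The argument is that of [9].

**Lemma 1.2.** *If $A,B$ are rational and $\bar\varphi$ is finite at some point, then $N(0)<\infty$.*

Proof. The cone $\{(x,y)\mid Ax+By=0,\ x\ge0\}$ has integer generators $r_l$. The objective is nonpositive on each of them, since otherwise every feasible $P(\theta)$ would be unbounded. Every feasible solution is a convex combination of basic solutions plus $\sum\mu_lr_l$ with $\mu_l\ge0$. The basic solutions are bounded uniformly on $\Theta$. Subtracting $\sum\lfloor\mu_l\rfloor r_l$ therefore gives a feasible solution that is at least as good and lies in a fixed bounded set. Q.E.D.

Statements about algorithms and encoding lengths, and only these, use

**Assumption 1.2.** *The data, the inequalities defining $\Theta$, and $\varepsilon$ are given over a field $F=\mathbb Q(\alpha)$. Here $\alpha$ is a real algebraic integer of degree $D$, specified by its minimal polynomial and an isolating interval. Each element of $F$ is given by its $D$ rational coordinates in the basis $1,\alpha,\dots,\alpha^{D-1}$.*

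Let $L\ge2$ be the total binary length of this input. A number, vector or matrix is *short* if its length is bounded by a polynomial in $L$. A polyhedron is *short* if it can be described by short inequalities, **however many**.

A statement that short data give a short result has the following meaning. For each polynomial bound on the data there is a polynomial bound on the result, valid for all instances. We compose such statements only to a depth that depends on $p$.

We use three standard facts.

(S1) Determinants of short matrices and quotients of short numbers are short. The modulus of a nonzero short number lies between $2^{-\operatorname{poly}(L)}$ and $2^{\operatorname{poly}(L)}$. Arithmetic and comparisons in $F$ take polynomial time. (One computes with polynomials modulo the minimal polynomial. Inversion is a rational linear system of order $D$, and the lower bound on a modulus is the upper bound for the inverse.)

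(S2) A polyhedron is short if and only if it is generated by short points and short directions. The proof by Cramer's rule [10, Theorem 10.2] applies over $F$ by (S1). Hence shortness passes to faces, affine hulls and recession cones, and to images and preimages under short affine maps. A nonempty short polyhedron has a short point in its relative interior, namely a barycentre of affinely independent short points. If it has full dimension, its interior contains a cube with short centre and short radius.

(S3) The integer solutions of a system of short linear equations, if there are any, form a set $y^0+M\mathbb Z^s$, where $y^0,M$ are short and integral and $M$ has independent columns. For a homogeneous system, $M$ can be completed to a short unimodular matrix. (Split each equation into $D$ rational equations, keep an independent subsystem, and use the Hermite normal form [10, Chapter 5].)

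## 2. SHADOWS OF POLYHEDRA

For $Q\subset\mathbb R^n\times\mathbb R^q$ we define the *fibres* and the *shadow* of $Q$ by

$$Q_y=\{w\mid(y,w)\in Q\},\qquad S(Q)=\bigcup_{y\in\mathbb Z^n}Q_y .$$

A bounded shadow of an irrational polyhedron can be complicated. For example, it can be countable and dense in an interval. We show that its closure is simple.

We need the flatness theorem [14]. It gives an absolute constant $\omega_0$ such that every convex body in $\mathbb R^s$ without integer points has width at most $\omega_0s^2$ with respect to some nonzero integer linear form. It implies the following version of Kronecker's theorem.

**Lemma 2.1.** *Let $R\subset\mathbb R^s$ be a polyhedral cone on which no nonzero integer linear form vanishes identically. For each $u\in\mathbb R^s$ and $\delta>0$ there is an integer point $u+e+r$ with $\|e\|\le\delta$ and $r\in R$. If $R,u,\delta$ are short, this point can be chosen short.*

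Proof. The case $s=0$ is trivial. Otherwise choose at most $s$ generators $r_i$ of $R$ that span its linear hull, and put $\omega=\omega_0s^2$. With respect to a form $a$, the body

$$u+[-\delta,\delta]^s+\sum_i[0,t]\,r_i$$

has width $2\delta\|a\|_1+t\sum_i|ar_i|$. This exceeds $\omega$ if $\|a\|_1>\omega/(2\delta)$.

For the finitely many other nonzero integer forms, $\sum_i|ar_i|$ is at least some $\mu>0$. So the body contains an integer point when $t=2\omega/\mu$. For short data these remaining forms are short, and (S1) allows $\mu=2^{-\operatorname{poly}(L)}$. Then all integer points of the body are short. Q.E.D.

**Theorem 2.1.** *Let $Q$ be a real polyhedron with bounded shadow. Then $\operatorname{cl}S(Q)$ is a finite union of polytopes. If $Q$ is short, these polytopes can be chosen short.*

Proof. The polyhedron $Q$ is the union of the relative interiors of its faces. It suffices to treat one such relative interior $O$ with $S(O)\neq\emptyset$.

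The projection of $O$ to the $y$-space is relatively open. The integer points of its affine hull form a set $y^0+M\mathbb Z^s$. Substitute $y^0+My$ for $y$. The shadow is unchanged, $O$ is still the relative interior of a polyhedron, and its projection is now open in $\mathbb R^s$.

Consequently there is a linear map $W$ such that all vectors $(e,We)$ are parallel to the affine hull of $O$. For each $(u,w)\in O$ there is then $\delta>0$ such that

$$(u+e+r,\ w+We+r')\in O\tag{2.1}$$

whenever $\|e\|\le\delta$ and $(r,r')$ is a recession direction of $\operatorname{cl}O$.

We claim that every such direction has $r'=0$. Take $(u,w)\in O$ with $u$ integer. By Dirichlet's approximation theorem there are arbitrarily large $t$ for which $tr+e$ is integer for some $\|e\|\le\delta$. By (2.1), $w+We+tr'\in S(O)$. Since the shadow is bounded, $r'=0$. Thus the recession cone has the form $R\times\{0\}$.

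Take a basis of the lattice of integer forms vanishing on $R$, and complete it to a unimodular matrix. In the resulting coordinates $y=(y^1,y^2)$ we have $y^1=0$ on $R$, and no nonzero integer form in $y^2$ vanishes on $R$. The first property makes $y^1$ bounded on $O$. Hence the slice

$$O^z=O\cap\{y^1=z\}$$

is nonempty for only finitely many integer vectors $z$. For each of these let $T_z$ be the projection of $\operatorname{cl}O^z=\operatorname{cl}O\cap\{y^1=z\}$ to the $w$-space. Clearly $S(O)\subset\bigcup T_z$.

Conversely, let $(u,w)\in O^z$. Lemma 2.1, applied in the $y^2$-space, gives integer points $u+e+r$ with $r\in R$ and $e$ arbitrarily close to zero. By (2.1), $w+We\in S(O)$. Therefore $\operatorname{cl}S(O)=\bigcup T_z$. In particular, the polyhedra $T_z$ are bounded.

If $Q$ is short, both changes of coordinates are short by (S2) and (S3). The vectors $z$ are bounded by the values of $y^1$ at short generating points, so they are short. Hence each $T_z$ is short. Q.E.D.

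The same construction bounds a single solution. For general convex semialgebraic sets, [15] gives a bound on the length that is exponential in a power of the dimension. We need a polynomial bound in the linear case.

**Theorem 2.2.** *Suppose that a finite system of short linear inequalities in $(y,w)$, weak or strict, has a solution with $y$ integer. Then it has a short solution with $y$ integer.*

Proof. Make all inequalities weak, and take the face of the resulting polyhedron whose relative interior $O$ contains the given solution. Every point of $O$ satisfies the original system.

Apply the preceding construction, with $q=0$, to the projection of $O$ to the $y$-space. Some slice $y^1=z$, with $z$ short and integer, is nonempty. It is the interior of a short polyhedron in the $y^2$-space, so it contains a short cube. It also contains the sum of this cube and $R$. Lemma 2.1 gives a short integer point in this sum.

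Returning to the original coordinates, we obtain a short integer $y$ with $O_y\ne\emptyset$. The set $O_y$ is the relative interior of a short polyhedron, and so contains a short point. Q.E.D.

In particular, the solvability of such systems over $F$ can be decided by a finite search.

## 3. FINITE COVERS

Suppose that finitely many fibres cover a polytope. Theorem 2.2 provides a short integer vector for each short point of the polytope, but its bound grows with the length of the point. We need one bound for all points.

Below, $\partial E$ denotes the relative boundary of $E$.

**Lemma 3.1.** *Let $Z$ be a polytope of points $(w,\delta)$ with $\delta\ge0$, and let $\delta_1$ be the maximum of $\delta$ on $Z$. Suppose that the projection $E$ of $Z$ to the $w$-space has positive dimension. Then for each $w\in E$ there is $(w,\delta)\in Z$ with*

$$\delta\ge\delta_1\operatorname{dist}(w,\partial E)/\operatorname{diam}E .$$

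Proof. Let $(w^1,\delta_1)\in Z$. The case $w=w^1$ is clear. Otherwise let the ray from $w^1$ through $w$ leave $E$ at $w^2$. Then $w=tw^1+(1-t)w^2$ with $t\ge\operatorname{dist}(w,\partial E)/\operatorname{diam}E$. Take the same combination of $(w^1,\delta_1)$ and a point of $Z$ above $w^2$. Q.E.D.

**Theorem 3.1.** *Let $q$ be fixed, let $Q\subset\mathbb R^n\times\mathbb R^q$ be a short polyhedron, and let $T\subset\mathbb R^q$ be a short polytope. If finitely many fibres $Q_y$, $y\in\mathbb Z^n$, cover $T$, then the fibres with short $y\in\mathbb Z^n$ cover $T$.*

Proof. Let $Q$ be given by short inequalities $f_iy+g_iw\le\beta_i$, $i\in I$. Let $\Lambda$ be a finite set of integer vectors whose fibres cover $T$. We prove the following by induction on $j=0,\dots,q$.

*For every nonempty short polytope $E\subset T$ of dimension $j$ there is a short $\eta>0$ such that each point of $T$ within distance $\eta$ of $E$ lies in a fibre with short integer $y$.*

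As agreed in Section 1, the bounds are uniform over all $E$ that obey a given length bound. They will not depend on $\Lambda$. The theorem is the case $E=T$.

**1. Cones along $E$.** Let $V$ be the linear space parallel to $E$, and let $I_E$ be the set of those $i$ for which $g_i$ vanishes on $V$. For each difference $u$ of a point of $T$ and a point of $E$, put

$$\Gamma(u)=\{u'\mid g_iu'\le0\text{ for all }i\in I_E\text{ with }g_iu\le0\},\qquad \Delta(u)=\Gamma(u)\cap[-1,1]^q .$$

The cone $\Gamma(u)$ contains $u$ and $V$. Only finitely many polytopes $\Delta=\Delta(u)$ arise, and all are short. Since $V\subset\Gamma(u)$, for $\delta,\delta'\ge0$ we have

$$w+\delta\Delta\subset\tilde w+(\delta+\delta')\Delta\qquad\text{if }w,\tilde w\in E,\ \|w-\tilde w\|\le\delta'.\tag{3.1}$$

Call a point $w$ of the relative interior of $E$ *generic* if $f_iy+g_iw\ne\beta_i$ for all $y\in\Lambda$ and $i\notin I_E$. Generic points are dense in $E$.

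We claim that for each generic $w$ and each $\Delta(u)$, some fibre contains $w+\delta\Delta(u)$ with $\delta>0$. Write $u=w'-w''$ with $w'\in T$, $w''\in E$. For all sufficiently small $t>0$,

$$w+tu=(1-t)\,\frac{w-tw''}{1-t}+tw'\in T,$$

because the fraction is a point of $E$. As $\Lambda$ is finite, one fibre $Q_y$ with $y\in\Lambda$ contains these points for a sequence $t\downarrow0$. It then contains $w$.

Every inequality active at $(y,w)$ has $i\in I_E$, by genericity, and satisfies $g_iu\le0$. So it holds on all of $w+\Gamma(u)$. The inactive inequalities hold near $w$. This proves the claim.

**2. A uniform radius away from lower-dimensional polytopes.** For each $\Delta$ put

$$Z_\Delta=\{(w,\delta)\in E\times[0,1]\mid w+\delta\Delta\subset Q_y\text{ for some }y\in\mathbb Z^n\}.$$

The inclusion in this definition is expressed by the short inequalities

$$f_iy+g_iw+\delta\max_{u'\in\Delta}g_iu'\le\beta_i\qquad(i\in I).\tag{3.2}$$

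By Theorem 2.1, $\operatorname{cl}Z_\Delta$ is a finite union of short polytopes. Keep those on which $\delta$ is not identically zero. By part 1, their projections to the $w$-space contain all generic points. Hence the projections of dimension $j$ already cover $E$. We keep only the polytopes with such a projection.

Let $\mathcal F$ be the family of nonempty proper faces of these projections, for all $\Delta$ together. Its members are uniformly short and have dimension less than $j$. By induction there is a single short $\eta'>0$ such that fibres with short $y$ cover all points of $T$ within distance $\eta'$ of a member of $\mathcal F$. If $j=0$, then $\mathcal F$ is empty and we take $\eta'=1$.

On each retained polytope the maximum of $\delta$ is a positive short number. By (S1) and Lemma 3.1, or directly if $j=0$, there is a short $\delta_0>0$ with the following property. If $w\in E$ has distance at least $\eta'/2$ from all members of $\mathcal F$, then for every $\Delta$

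$$(w,\delta)\in\operatorname{cl}Z_\Delta\quad\text{for some }\delta\ge5\delta_0 .\tag{3.3}$$

**3. Passage to a short vector.** Put $\eta=\min\{\eta'/2,\delta_0\}$. Let $w'\in T$ and $w\in E$ satisfy $\|w'-w\|\le\eta$. If $w$ is within $\eta'/2$ of a member of $\mathcal F$, then $w'$ is covered by the choice of $\eta'$.

Otherwise take $\Delta=\Delta(w'-w)$. By (3.3) there is $\tilde w\in E$ within $\delta_0$ of $w$ such that $\tilde w+4\delta_0\Delta$ lies in a fibre. There is also a short point $w^*\in E$ within $\delta_0$ of $w$: write $w$ as a convex combination of at most $q+1$ vertices and round the weights. By (3.1),

$$w'\in w+\delta_0\Delta\subset w^*+2\delta_0\Delta\subset\tilde w+4\delta_0\Delta .$$

Thus the system (3.2), with $(w^*,2\delta_0)$ in place of $(w,\delta)$, has an integer solution $y$. This system is short. By Theorem 2.2 it has a short integer solution, and the fibre of that solution contains $w'$. Q.E.D.

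## 4. ALGORITHM ΠT

We return to $P(\theta)$. By Definition 1.1, a finite set $\Lambda$ is $\varepsilon$-complete exactly when

$$S(K)-(0,\varepsilon)\subset\bigcup_{y\in\Lambda}K_y .\tag{4.1}$$

Put $Y_k=\{y\in\mathbb Z^n\mid\|y\|\le k\}$.

**Theorem 4.1** (Truncation). *For each $p$ there is a positive integer $\gamma$ with the following property. Let Assumption 1.2 hold, and put $k=2^{L^\gamma}$. If any $\varepsilon$-complete list exists, then $Y_k$ is $\varepsilon$-complete.*

Proof. Let $\Lambda$ be $\varepsilon$-complete. We first bound the optimal value from below.

Let $K^0$ be the projection of $K$ to the $(y,\theta)$-space. Its shadow is the set of feasible parameters. This set equals $\bigcup_{y\in\Lambda}K^0_y$, so it is compact. By Theorem 2.1 it is a finite union of short polytopes. By Theorem 3.1 it is covered by fibres $K^0_y$ with short $y$.

For such a $y$, the concave function $\varphi(y,\cdot)$ attains its minimum over $K_y^0$ at a vertex, and this minimum is short. Hence there is a short integer $v_0$ such that $(\theta,v_0)\in S(K)$ for every feasible $\theta$.

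Now let $K^1=K\cap\{v\ge v_0\}$. Its shadow is bounded, by (4.1) and (1.1). Theorem 2.1 gives finitely many short polytopes $T_\nu$ with

$$\operatorname{cl}S(K^1)=\bigcup_\nu T_\nu .\tag{4.2}$$

The right-hand side of (4.1) is closed, so it contains every $T_\nu-(0,\varepsilon)$. By Theorem 3.1 with $q=p+1$, these polytopes are covered by fibres $K_y$ with short $y$.

Finally, each fibre $K_y$ is preserved when $v$ decreases. A fibre containing $(\theta,v_0-\varepsilon)$ thus contains $(\theta,v-\varepsilon)$ for all $v<v_0$. So (4.1) holds for a list of short vectors. Q.E.D.

From now on $k$ has the value given in Theorem 4.1.

**Definition 4.1.** A *violation* of a list $\Lambda$ is a point $(y',\theta,v)\in K$, with $y'$ integer, such that $(\theta,v-\varepsilon)\notin K_y$ for all $y\in\Lambda$.

By (4.1), a list is $\varepsilon$-complete if and only if it has no violation. Note that $y'$ is not restricted to $Y_k$.

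**Lemma 4.1.** *If a list $\Lambda\subset Y_k$ has a violation, it has a short one. The length bound does not depend on $\Lambda$.*

Proof. Take a violation. For each $y\in\Lambda$ choose an inequality of $K_y$ that fails at $(\theta,v-\varepsilon)$. The negations of these inequalities, together with the inequalities of $K$, form a system of short inequalities in $(y',\theta,v)$. Every solution with $y'$ integer is a violation. Apply Theorem 2.2. Q.E.D.

The algorithm enlarges the list wherever it is violated, in the manner of [4], [5], [7]. What Theorem 4.1 adds is the stopping rule in Step $(\mathrm B_j)$.

**Step (O).** Put $\Lambda_0=\emptyset$ and go to $(\mathrm A_0)$.

**Step $(\mathrm A_j)$.** Search for a violation $(y',\theta^j,v^j)$ of $\Lambda_j$ within the length bound of Lemma 4.1. If there is none, go to $(\mathrm C_j)$. Otherwise go to $(\mathrm B_j)$.

**Step $(\mathrm B_j)$.** Solve $P(\theta^j)$ with the added restriction $y\in Y_k$. If the optimal value is less than $v^j-\varepsilon$, report that no $\varepsilon$-table exists and stop. Otherwise take an optimal vector $y^j$, put $\Lambda_{j+1}=\Lambda_j\cup\{y^j\}$, and go to $(\mathrm A_{j+1})$.

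**Step $(\mathrm C_j)$.** Convert $\Lambda_j$ into a table as in Lemma 1.1 and stop.

**Theorem 4.2.** *Let $p$ be fixed, let $\varepsilon\ge0$, and let Assumptions 1.1 and 1.2 hold. The algorithm ΠT stops after at most $2^{\operatorname{poly}(L)}$ bit operations. If an $\varepsilon$-table exists, it returns one whose vectors have length polynomial in $L$. Otherwise it reports that none exists.*

Proof. The fibre of a vector added in $(\mathrm B_j)$ contains $(\theta^j,v^j-\varepsilon)$, so this vector is not in $\Lambda_j$. All added vectors lie in $Y_k$. Hence there are at most $|Y_k|+1$ iterations.

If the algorithm reaches $(\mathrm C_j)$, then $\Lambda_j$ has no violation by Lemma 4.1, and the output is an $\varepsilon$-table. If it stops in $(\mathrm B_j)$, it has found a violation of $Y_k$. By Theorem 4.1 and Lemma 1.1, no table exists.

The system (1.1), the set $Y_k$, and the set of candidates in $(\mathrm A_j)$ all have size $2^{\operatorname{poly}(L)}$. So the first two steps can be carried out by enumeration within the stated time. Step $(\mathrm C_j)$ constructs an arrangement of $2^{\operatorname{poly}(L)}$ short hyperplanes in fixed dimension, which takes time of the same form. Q.E.D.

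Remark 4.1. For algebraic data, Theorem 4.2 yields the table of [5, Theorem 8.1] as a special case. Under the hypotheses of that theorem, a $0$-complete list exists on the closed parameter interval, either trivially or by Lemma 1.2. Run ΠT with tolerance zero.

Let $y$ be the vector of an open cell $(\theta',\theta'')$, and let $\hat y$ be the vector supplied at $\theta'$ by Assumption 7.1 of [5]. Passing to the limit from the right gives $\varphi(y,\theta')\ge\varphi(\hat y,\theta')$. So $y$ is $\varepsilon$-suboptimal in the sense of [5] on $[\theta',\theta'')$, and $\varphi(y,\cdot)$ is affine there.

Remark 4.2. Once a complete list is known to exist, a smallest one can also be computed, though we claim no time bound. The proof of Theorem 2.1 constructs the polytopes (4.2), with Theorem 2.2 deciding which faces contribute. Vectors $y^1,\dots,y^s$ form a complete list exactly when their fibres cover all the $T_\nu-(0,\varepsilon)$. Fourier–Motzkin elimination turns this condition into a Boolean combination of linear inequalities over $F$ in $y^1,\dots,y^s$. Theorem 2.2 decides its integer solvability for $s=0,1,2,\dots$ in turn.

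## 5. COMPLEXITY OF THE EXISTENCE PROBLEM

For rational data with finite optimal values a table always exists. One square root changes this.

**Theorem 5.1.** *For each fixed $p\ge1$, deciding under Assumptions 1.1 and 1.2 whether an $\varepsilon$-table exists is $\Pi_2^{\mathrm P}$-complete. Hardness holds already for $F=\mathbb Q(\sqrt2)$ and a zero objective.*

Proof. By Theorem 4.1 and Lemma 4.1, there is no table exactly when $Y_k$ has a short violation. For short $y$ and $\theta$, the continuous part has a short optimal solution whenever it is feasible. Hence nonexistence is equivalent to the following statement, with suitable polynomial length bounds:

*There are a short $\theta\in\Theta$ and a short feasible solution $(x',y')$ of $P(\theta)$ such that every short feasible solution $(x,y)$ with $y\in Y_k$ satisfies $cx+dy<cx'+dy'-\varepsilon$.*

By (S1) this is a $\Sigma_2^{\mathrm P}$ condition.

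For hardness we use the $\Pi_2^{\mathrm P}$-complete problem of deciding $\forall z\,\exists z'\,\Phi(z,z')$, where $z\in\{0,1\}^l$, $z'$ is a zero-one vector, and $\Phi$ is in conjunctive normal form [11]. Introduce integer variables $y_1,y_2$ with

$$y_1\ge1,\qquad 0\le t\le1,\qquad\text{where }t=\sqrt2\,y_1-y_2 .\tag{5.1}$$

The possible values of $t$ are dense in $[0,1]$ and are never zero. Add the variables $z,z'$, a zero-one variable $s$, and a real variable $\xi$. Require that the sum of the literals in each clause be at least $s$, and that

$$\theta=\xi+\sum_{i=1}^l2^iz_i,\qquad 0\le\xi\le1,\qquad \xi\ge t-s .$$

Take $\Theta=[0,2^{l+1}]$ and a zero objective. Any further parameters are left unused.

Different vectors $z$ correspond to disjoint unit intervals of parameters. Fix $z$. A vector with $s=0$ is feasible for $\xi\in[t,1]$. These intervals cover $(0,1]$, but no finite number of them does. A feasible vector with $s=1$ exists exactly when $\Phi(z,\cdot)$ is satisfiable, and it serves all $\xi\in[0,1]$. Thus a complete list exists if and only if the quantified formula is true. Q.E.D.

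For the next theorem we use the following result of Eisenbrand and Shmonin [3, Theorem 4.2 of the arXiv version]. Let a rational matrix $A'$ and a rational polyhedron $Q'$ be given, and let the dimensions of $y$ and $z$ be fixed. Then one can decide in polynomial time whether $A'y\le b'$ has an integer solution for every $b'$ such that $(b',z)\in Q'$ for some integer $z$.

**Theorem 5.2.** *Let Assumptions 1.1 and 1.2 hold, let $n$, $p$ and $D$ be fixed, and let the input include a list of inequalities describing $K$. Then the existence of an $\varepsilon$-table can be decided in polynomial time.*

Proof. Put $w=(\theta,v)$ and $q=p+1$. Scale the inequalities $f_iy+g_iw\le\beta_i$ of $K$ so that their coefficients and the numbers $g_i(0,\varepsilon)$ lie in $\mathbb Z[\alpha]$. We first show that violations of $Y_k$ can be sought with one known denominator.

Let $k_1$ be a short integer bounding the norms of the violations in Lemma 4.1. Suppose that $(y',w)$ is such a violation. Form the system used in the proof of that lemma, fix $y'$ in it, and add $\|w\|\le k_1$. The solution set is convex and nonempty, and its closure is a short polytope. So it contains the barycentre of at most $q+1$ vertices of that polytope.

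Each vertex solves a nonsingular system of order $q$ with right-hand side in $\mathbb Z[\alpha]^q$. Up to sign, the rows of this system are among the $g_i$ and the unit vectors. There are only polynomially many such matrices. Let $\Omega$ be $(q+1)!$ times the product of the denominators of all rational coordinates of the entries of their inverses. It can be computed in polynomial time. The barycentre has the form

$$w(z)=\Omega^{-1}\sum_{j=0}^{D-1}\alpha^jz^j,\qquad z=(z^0,\dots,z^{D-1})\in\mathbb Z^{qD},$$

with $\|z\|$ at most a short bound $k_2$.

By Theorem 4.1, a table therefore exists if and only if the following holds. For all integer $(y',z)$ with $\|y'\|\le k_1$, $\|z\|\le k_2$ and $(y',w(z))\in K$, there is $y\in Y_k$ with $(y,w(z)-(0,\varepsilon))\in K$.

All variables are now bounded integers. Write each inequality as $\ell\ge0$. By (S1) there is a short rational $\eta>0$ such that every nonzero value of $\ell$ at the integer points in question has modulus at least $\eta$. Round the coefficients to obtain a short rational $\tilde\ell$ with $|\tilde\ell-\ell|<\eta/2$ at these points. Then $\ell\ge0$ is equivalent to $\tilde\ell\ge-\eta/2$. The resulting statement is rational and has a fixed number of integer variables, so [3] applies. Q.E.D.

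If the number of real variables other than slacks is fixed, the description of $K$ can itself be found in polynomial time by Fourier–Motzkin elimination.

## 6. LENGTH OF THE TABLE FOR ONE PARAMETER

In this section $\Theta=[\theta_0,\theta^*]$ and the data are arbitrary real numbers. Constants may depend on the data but not on $\varepsilon$.

A function is called *piecewise linear* if, after finitely many points are removed, it is affine or identically $-\infty$ on each remaining interval. The upper boundary of a finite union of polytopes in the plane is such a function.

**Lemma 6.1.** *The function $\bar\varphi$ is piecewise linear in each of the following cases:*

(a) *it is finite, bounded and continuous from the right on $[\theta_0,\theta^*)$;*

(b) *$N(\varepsilon)<\infty$ for every $\varepsilon>0$.*

Proof. In case (b) the set of feasible parameters is compact. On it, $\bar\varphi$ is a uniform limit of bounded upper semicontinuous functions $\max_{y\in\Lambda}\varphi(y,\cdot)$. So $\bar\varphi$ is upper semicontinuous and its finite values are bounded.

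In both cases choose $v_0,v_1$ strictly below and above the finite values of $\bar\varphi$ on $[\theta_0,\theta^*)$. Let $\psi$ be the upper boundary of $\operatorname{cl}S(K\cap\{v_0\le v\le v_1\})$. It is piecewise linear by Theorem 2.1. On $[\theta_0,\theta^*)$ it is the least upper semicontinuous majorant of $\bar\varphi$.

In case (b) this majorant is $\bar\varphi$ itself. In case (a) the limit of $\psi$ from the right at $\theta$ equals $\bar\varphi(\theta)$, so the two functions differ at only finitely many points. Q.E.D.

Now suppose that $\bar\varphi$ agrees with an affine function $\psi$ on the interior of an interval $I=[\theta',\theta'']$, where $\theta'<\theta''$. Define the closed, possibly empty, intervals

$$J_y(\varepsilon)=\{\theta\in I\mid\varphi(y,\theta)\ge\psi(\theta)-\varepsilon\}.$$

Let $Z$ be the set of triples $(\theta,\varepsilon,\delta)$, with $0\le\varepsilon\le1$ and $\delta\ge0$, such that $[\theta-\delta,\theta+\delta]\subset J_y(\varepsilon)$ for some integer $y$. The inclusion need only be checked at the two endpoints. So $Z$ is a bounded shadow of a polyhedron, and $\operatorname{cl}Z$ is a finite union of polytopes $Z_\nu$.

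We call $[\theta-\delta,\theta+\delta]$ an *$\varepsilon$-limit interval* if $(\theta,\varepsilon,\delta)\in\operatorname{cl}Z$. Two properties follow by approximating with points of $Z$.

(L1) A closed subinterval of an $\varepsilon$-limit interval is an $\varepsilon$-limit interval.

(L2) If $\varepsilon'<\varepsilon$, every closed interval in the interior of an $\varepsilon'$-limit interval lies in some $J_y(\varepsilon)$.

**Lemma 6.2.** *There are a finite set $\Sigma\subset I$, containing the endpoints of $I$, and a constant $\kappa>0$ with the following property. For $\theta\in I\setminus\Sigma$ and $0<\varepsilon\le1$, some $J_y(\varepsilon)$ contains the interval with centre $\theta$ and radius $\kappa\min\{\varepsilon,\operatorname{dist}(\theta,\Sigma)\}$.*

Proof. For each $\varepsilon>0$ the countably many intervals $J_y(\varepsilon)$ cover the interior of $I$. So all but countably many $\theta\in I$ are interior to one of them.

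Project to the $(\theta,\varepsilon)$-plane those $Z_\nu$ on which $\delta$ is not identically zero. The projections contain a dense subset of $I\times[0,1]$, so the two-dimensional ones cover this rectangle. Let $\Sigma$ consist of the endpoints of $I$ and the $\theta$-coordinates of the vertical edges of these polygons. Let $l$ be the number of their other edges.

The lines spanned by the other edges meet the vertical line through $\theta$ in at most $l$ points. Choose $\varepsilon'\in[0,\varepsilon/2]$ at distance at least $\varepsilon/(4l+4)$ from the ordinates of these points. The distance from $(\theta,\varepsilon')$ to every edge is then at least a constant times $\min\{\varepsilon,\operatorname{dist}(\theta,\Sigma)\}$.

Lemma 3.1 gives an $\varepsilon'$-limit interval with centre $\theta$ and radius at least a constant times the same quantity. Halve the radius and apply (L2). Q.E.D.

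Combining the two lemmas, we see what continuity from the right, which is Assumption 7.2 of [5], still gives for real data.

**Theorem 6.1.** *Let $\bar\varphi$ be finite, bounded and continuous from the right on $[\theta_0,\theta^*)$. Then there is a finite set $\Sigma\subset\Theta$, independent of $\varepsilon$, such that every compact interval in $\Theta\setminus\Sigma$ has an $\varepsilon$-table with $O(1/\varepsilon)$ cells for $0<\varepsilon\le1$.*

Proof. By Lemma 6.1 there are finitely many intervals $I$ to consider. Take the union of their sets from Lemma 6.2. On a compact interval avoiding this union, each point is the centre of an interval of radius at least a constant times $\varepsilon$ that is served by one vector. Apply Lemma 1.1. Q.E.D.

The next theorem needs no continuity hypothesis. We write $f\asymp g$ if $f/g$ lies between two positive constants for all sufficiently small $\varepsilon>0$.

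**Theorem 6.2.** *For one parameter on a compact interval and arbitrary real data satisfying Assumption 1.1, exactly one of the following holds:*

1. *$N(\varepsilon)$ is bounded for $\varepsilon>0$;*
2. *$N(\varepsilon)\asymp\log(1/\varepsilon)$;*
3. *$N(\varepsilon)\asymp1/\varepsilon$;*
4. *$N(\varepsilon)=\infty$ for all sufficiently small $\varepsilon>0$.*

*The least number of cells of an $\varepsilon$-table falls into the same case.*

Proof. The last sentence follows from Lemma 1.1. Since $N$ is nonincreasing, we may assume that it is finite for every $\varepsilon>0$. Then $\bar\varphi$ is piecewise linear by Lemma 6.1.

For each of the finitely many intervals $I$ on whose interior it is affine, let $N_I(\varepsilon)$ be the least number of intervals $J_y(\varepsilon)$ that cover $I$. Finitely many closed intervals covering the interior of $I$ cover $I$, so $N_I\le N$. Each feasible dividing point needs only one vector, so $N\le\sum_IN_I+O(1)$. It therefore suffices to show that each $N_I$ has one of the first three orders. Throughout, $\varepsilon>0$ is sufficiently small.

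**1. Neighbourhoods of a point.** Fix $\sigma\in[\theta',\theta'')$. Since $N_I(\varepsilon)$ is finite,

$$\text{some }J_y(\varepsilon)\text{ contains }[\sigma,\sigma+\eta]\text{ for some }\eta>0.\tag{6.1}$$

Let $\eta(\varepsilon)$ be the greatest length of an $\varepsilon$-limit interval with left endpoint $\sigma$. This function is the upper boundary of a finite union of polytopes in the plane, and it is positive for $\varepsilon>0$. Hence $\eta(\varepsilon)\ge4\kappa_\sigma\varepsilon$ for some $\kappa_\sigma>0$.

By (L1), $[\sigma,\sigma+2\kappa_\sigma\varepsilon]$ is an $(\varepsilon/2)$-limit interval. By (6.1) and (L2), two intervals $J_y(\varepsilon)$ cover $[\sigma,\sigma+\kappa_\sigma\varepsilon]$. The same argument applies to the left of a point.

Use this at the points of $\Sigma$, and use Lemma 6.2 elsewhere. We obtain

$$N_I(\varepsilon)=O(1/\varepsilon).\tag{6.2}$$

**2. Comparison with $\varepsilon=0$.** There is a constant $C$ such that the endpoints of each nonempty $J_y(\varepsilon)$ are within $C\varepsilon$ of the endpoints of some $0$-limit interval.

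To see this, write the corresponding point of $Z$ as a convex combination of the vertices of a polytope $Z_\nu$. The vertices with positive $\varepsilon$-coordinate have total weight $O(\varepsilon)$. Delete them and rescale the other weights.

For $\theta\in I$ let $\rho(\theta)$ be the greatest radius of a $0$-limit interval with centre $\theta$. It is defined, because $(\theta,\varepsilon,0)\in Z$ for all $0<\varepsilon\le1$. The function $\rho$ is piecewise linear and vanishes at the endpoints of $I$. By (L1) it is Lipschitz with constant $1$, and it is positive in the interior of every $0$-limit interval.

**3. Suppose that $\rho$ vanishes on an interval $I'$ of positive length.** Then $I'$ misses the interior of every $0$-limit interval. By part 2, each $J_y(\varepsilon)$ covers at most length $2C\varepsilon$ of $I'$. Together with (6.2) this gives $N_I\asymp1/\varepsilon$.

**4. Otherwise $\rho$ has finitely many zeros.** Choose $\tau>0$ such that, at each zero $\sigma$ and on each side of it that lies in $I$,

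$$\rho(\sigma\pm t)=\mu t\qquad(0\le t\le\tau).$$

The slope $\mu\in(0,1]$ depends on the zero and on the side. Outside these neighbourhoods $\rho$ has a positive lower bound. By (L2), that part of $I$ is covered by a number of intervals $J_y(\varepsilon)$ independent of $\varepsilon$. By symmetry it remains to consider $[\sigma,\sigma+\tau]$.

If $\mu=1$, then $[\sigma,\sigma+2\tau]$ is a $0$-limit interval. By (6.1) and (L2), two intervals $J_y(\varepsilon)$ cover $[\sigma,\sigma+\tau]$.

Let $\mu<1$. By (L2), for each $0<t\le\tau$ some $J_y(\varepsilon)$ contains $[\sigma+t,\sigma+(1+\mu/2)t]$. Together with part 1, this gives a cover by $O(\log(1/\varepsilon))$ intervals.

For the lower bound, map a $0$-limit interval to $[\sigma,\sigma+\tau]$ by the nearest-point map, and let the image be $[\sigma+t_1,\sigma+t_2]$. The image is a point or, by (L1), a $0$-limit interval. In either case $t_2-t_1\le\mu(t_1+t_2)$. This means $t_2\le C_1t_1$ with $C_1=(1+\mu)/(1-\mu)$.

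The nearest-point map does not increase distances. By part 2, every nonempty intersection $J_y(\varepsilon)\cap[\sigma,\sigma+\tau]=[\sigma+t_1,\sigma+t_2]$ therefore satisfies

$$t_2\le C_1t_1+(C_1+1)C\varepsilon,\qquad\text{and hence}\qquad t_2+\varepsilon\le C_2(t_1+\varepsilon)$$

for a constant $C_2>1$. In the measure $dt/(t+\varepsilon)$ each intersection has mass at most $\log C_2$, whereas $[0,\tau]$ has mass $\log(1+\tau/\varepsilon)$. So at least a constant times $\log(1/\varepsilon)$ intervals are needed.

Thus $N_I$ is bounded if all the slopes $\mu$ equal $1$, and $N_I\asymp\log(1/\varepsilon)$ otherwise. Q.E.D.

## 7. EXAMPLES

All four cases occur over $\mathbb Q(\sqrt2)$. Each problem below has the integer variables and constraints (5.1). Recall that the values of $t$ are dense in $[0,1]$ and nonzero. Different pairs $(y_1,y_2)$ give different values.

| Case | Maximize | Further constraints | $\Theta$ | $N(\varepsilon)$ as $\varepsilon\downarrow0$ |
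|---|---|---|---|---|
| 1 | $-t$ | none | $[0,1]$ | $1$ |
| 2 | $-x$ | $s\in\{0,1\}$, $t-s\le\theta\le2t+s$, $x\ge\theta+s-1$, $x\ge0$ | $[0,1]$ | $\asymp\log(1/\varepsilon)$ |
| 3 | $t$ | $t\le\theta$ | $[1/2,1]$ | $\asymp1/\varepsilon$ |
| 4 | $0$ | $t\le1-\theta$ | $[0,1]$ | $\infty$ |

In the first problem the supremum $0$ is not attained, but any vector with $t\le\varepsilon$ serves every parameter.

In the second, $\bar\varphi=0$, and this value is attained at every parameter. A vector with $s=1$ is $\varepsilon$-optimal on $[0,\varepsilon]$. A vector with $s=0$ is optimal on $[t,2t]\cap\Theta$ and infeasible elsewhere.

In the third, $\bar\varphi(\theta)=\theta$, and a vector is $\varepsilon$-optimal exactly on $[t,t+\varepsilon]\cap\Theta$.

In the fourth, the feasibility intervals $[0,1-t]$ cover $[0,1)$, but no finite number of them does. At each $\theta<1$ some vector stays feasible to the right, and at most one feasible vector fails to do so. Thus Assumptions 7.1 and 8.1 of [5] hold on $[0,1)$, and yet there is no table. Neither the negative answer in Theorem 4.2 nor the exceptional set in Theorem 6.1 can be omitted.

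## References

a) *parametrization, value functions:*

[1] *Bank, B., Mandel, R.:* Parametric Integer Optimization. Akademie-Verlag, Berlin 1988.

[2] *Blair, C. E., Jeroslow, R. G.:* The value function of a mixed integer program: I. Discrete Mathematics 19 (1977), 121–138.

[3] *Eisenbrand, F., Shmonin, G.:* Parametric integer programming in fixed dimension. Mathematics of Operations Research 33 (2008), 839–850; arXiv:0801.4336.

[4] *Fallah, S., Ralphs, T. K., Boland, N. L.:* On the relationship between the value function and the efficient frontier of a mixed integer linear optimization problem. arXiv:2303.00785.

[5] *Hrouda, J.:* The Benders method and parametrization of the right-hand sides in the mixed integer linear programming problem. Aplikace matematiky 21 (1976), 327–364.

[6] *Kannan, R.:* Lattice translates of a polytope and the Frobenius problem. Combinatorica 12 (1992), 161–177.

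[7] *Ralphs, T. K., Hassanzadeh, A.:* On the value function of a mixed integer linear optimization problem and an algorithm for its construction. COR@L technical report, Lehigh University, 2014.

b) *general theory, complexity:*

[8] *Benders, J. F.:* Partitioning procedures for solving mixed-variables programming problems. Numerische Mathematik 4 (1962), 238–252.

[9] *Meyer, R. R.:* On the existence of optimal solutions to integer and mixed-integer programming problems. Mathematical Programming 7 (1974), 223–235.

[10] *Schrijver, A.:* Theory of Linear and Integer Programming. Wiley, Chichester 1986.

[11] *Stockmeyer, L. J.:* The polynomial-time hierarchy. Theoretical Computer Science 3 (1976), 1–22.

c) *irrational data, geometry of numbers:*

[12] *Basu, A., Conforti, M., Cornuéjols, G., Zambelli, G.:* Maximal lattice-free convex sets in linear subspaces. Mathematics of Operations Research 35 (2010), 704–720.

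[13] *Hieronymi, P., Nguyen, D., Pak, I.:* Presburger arithmetic with algebraic scalar multiplications. Logical Methods in Computer Science 17 (2021), No 3.

[14] *Kannan, R., Lovász, L.:* Covering minima and lattice-point-free convex bodies. Annals of Mathematics 128 (1988), 577–602.

[15] *Khachiyan, L., Porkolab, L.:* Integer optimization on convex semialgebraic sets. Discrete & Computational Geometry 23 (2000), 207–224.

[16] *Lubin, M., Vielma, J. P., Zadik, I.:* Mixed-integer convex representability. Mathematics of Operations Research 47 (2022), 720–749.

## Summary

We study mixed integer linear programs whose right-hand sides depend on parameters in a polytope and whose continuous part has a feasible dual. The data need not be rational, and the integer variables need not be bounded.

For a fixed number of parameters, and with the data and $\varepsilon\ge0$ in a given real algebraic number field, we give a terminating algorithm that constructs a finite table of $\varepsilon$-optimal vectors whenever one exists and otherwise reports that there is none. The vectors have polynomial length, and the existence problem is $\Pi_2^{\mathrm P}$-complete.

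For one parameter and arbitrary real data, the length of the shortest table as $\varepsilon\downarrow0$ is bounded, of order $\log(1/\varepsilon)$, of order $1/\varepsilon$, or eventually infinite.
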